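\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\hz}{\hat z}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\R}{\mathbb R}

\title{\LARGE\bf How Little Differentiation Suffices for Optimal Tolling\\ under Mixed Autonomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When human-driven and autonomous vehicles load the same roads unequally, tolls that treat all vehicles alike can leave inefficient equilibria in place. Lazar and Pedarsani proved, for affine latencies, that type-dependent tolls make every equilibrium optimal on any network, and that on parallel roads the tolls of different types can be arbitrarily close. We obtain both properties at once. On every network, an arbitrarily small fixed differentiation makes an optimal routing the only equilibrium, provided that the common part of each toll responds to the total flow on its road. We then determine exactly which topologies of acyclic networks allow entirely fixed tolls. For arbitrary demands, every block must be a subdivided parallel network. For two vehicle types with one source each, the graph must have no $K_4$ minor. Finally, we show that optimal fixed tolls exist on every network even when users differ in their value of time and are charged by vehicle type alone.
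\end{abstract}

\section{INTRODUCTION}
An autonomous vehicle may follow closely on a highway and cautiously on a city street, so its effect on congestion, relative to a human driver, varies across a network. Selfish routing then has multiple equilibria, some far more costly than the optimum \cite{lcp}. A good toll must remove all of the inefficient ones.

Lazar and Pedarsani showed that this is possible on any network with affine latencies \cite[Theorem~1]{lp}. Their tolls are proportional to each type's congestion effect, so two vehicles on the same road may pay very different amounts. They also showed that identical tolls can fail, and that an infinitesimal difference is enough on parallel roads \cite[Theorem~5]{lp}. This leaves open whether a sizable difference is needed on any other network. Their model also gives all users the same value of time. If these values vary, their construction requires scaling each user's toll by that user's value.

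We keep the optimality guarantee while reducing both kinds of differentiation. Our results are the following.
\begin{itemize}
\item On every network, with any number of types and source-destination pairs, infinitesimal differentiation suffices if the anonymous part of a toll may depend on the road's total flow (Theorem~\ref{thm:general}).
\item Entirely fixed tolls suffice on acyclic networks whose blocks are subdivided parallel networks (Theorem~\ref{thm:bundle}). For two types with one source each, they suffice on all acyclic networks without a $K_4$ minor, including all series-parallel networks (Theorem~\ref{thm:two}).
\item Neither class of topologies can be enlarged (Theorem~\ref{thm:char}).
\item On every network, fixed tolls that depend only on the vehicle type can make all equilibria optimal when values of time are heterogeneous (Theorem~\ref{thm:vot}).
\end{itemize}
The first two results extend to nonlinear latencies: they give optimal tolls whenever any optimal fixed tolls exist.

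\noindent\textbf{Previous Work.} Marginal cost pricing is classical for one vehicle type \cite{beckmann}, and Dafermos treated several types under a convex social cost \cite{dafermos}. Mehr and Horowitz gave fixed tolls making all equilibria optimal for two types with Bureau of Public Roads latencies, when the ratio of the two congestion effects is the same on all roads \cite{mh}. They list heterogeneous values of time as an open direction. The works closest to ours are \cite{lp} and its predecessor \cite{lp0}. Our extreme routings generalize the acyclic routings of those papers, and the last step in the proof of Theorem~\ref{thm:bundle} adapts the alternating walk of \cite[Theorem~2]{lp0}.

Similar graph classes govern uniqueness of equilibrium in other routing games. Milchtaich identified the nearly parallel networks for users with individual cost functions \cite{milchtaich}, and Richman and Shimkin treated atomic users \cite{rs}. Bhaskar \emph{et al.} found that the answer for atomic splittable games changes from generalized series-parallel to generalized nearly parallel graphs beyond two players \cite{bfhh}. Our classification follows the same pattern. Their theorems do not apply to mixed autonomy, where uniqueness already fails on two parallel roads.

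For one vehicle type, tolls for heterogeneous values of time come from linear programming duality \cite{yh,fjm,kk}. We borrow this method and change the objective of the program.

\section{MODEL}
We use the model of \cite{lp} with more general latencies. A directed multigraph has roads $i\in[n]$ and carries vehicle types $j\in[m]$. Each of finitely many commodities $r$ sends a demand $q_r>0$ of type $j_r$ along simple paths from its source to its destination. A \emph{routing} $z$ lists the resulting flow $z_i^j$ of each type on each road. The routings form a polytope $\cZ=\prod_j\cZ^j$, with one factor per type. We write $z_i=(z_i^j)_j$, $z^j=(z_i^j)_i$, and $Z_i=\sum_j z_i^j$.

All users of road $i$ experience the latency $c_i(z_i)\ge0$, which is nondecreasing and Lipschitz on bounded sets. It is \emph{affine} if $c_i(z_i)=b_i+\sum_j a_i^jz_i^j$. An \emph{optimal} routing minimizes the social cost
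\[
C(z)=\sum_i Z_i\,c_i(z_i).
\]

Type $j$ incurs the cost $c_i(z_i)+\tau_i^j$ on road $i$. Tolls are \emph{fixed} if they do not depend on the routing. They are \emph{count-responsive} if $\tau_i^j$ is a fixed toll plus a continuous function of $Z_i$ common to all types. They are \emph{$\epsilon$-differentiated} if $|\tau_i^j-\tau_i^{j'}|\le\epsilon$ for all $i,j,j'$. Tolls may be negative unless stated otherwise.

A routing $\hz$ is a Wardrop \emph{equilibrium} if every commodity uses only its cheapest paths. Equivalently \cite{smith},
\begin{equation}\label{eq:vi}
\sum_i\big(c_i(\hz_i)+\tau_i^j\big)(y_i-\hz_i^j)\ge0
\quad\forall j,\ \forall y\in\cZ^j .
\end{equation}
An equilibrium exists, because a continuous variational inequality on a compact convex set has a solution \cite{hs}. Tolls are \emph{optimal} if all their equilibria are optimal. They \emph{enforce} $z$ if $z$ is their only equilibrium.

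\begin{definition}
A routing $z$ is \emph{extreme} if it is a vertex of the polytope of routings with the same totals $Z_1,\dots,Z_n$.
\end{definition}

Let $F(z)$ be the smallest face of $\cZ$ containing $z$. Since $z$ is in the relative interior of $F(z)$, it is extreme exactly when no nonzero direction parallel to $F(z)$ has zero total on every road. The next lemma, proved in the appendix, shows why these are the routings to enforce.

\begin{lemma}\label{lem:extreme}
If the latencies are concave, in particular if they are affine, some optimal routing is extreme. For arbitrary latencies, every fixed toll has an extreme equilibrium.
\end{lemma}

\section{COUNT-RESPONSIVE TOLLS}
Fix an extreme routing $z^\circ$ and put $F=F(z^\circ)$. Every face of a polytope is exposed, so there is a vector $\theta$ such that $F$ is the set of minimizers of $\langle\theta,\cdot\rangle$ on $\cZ$. Scale it so that $|\theta_i^j-\theta_i^{j'}|\le1$. Define the fixed $\epsilon$-differentiated tolls
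\begin{equation}\label{eq:toll}
\tau_i^j=\phi(\mathrm{head}(i))-\phi(\mathrm{tail}(i))-c_i(z_i^\circ)+\epsilon\theta_i^j ,
\end{equation}
where $\phi$ is any function on the nodes. It adds the same amount to all paths of a commodity, so we set $\phi=0$ in proofs. If the network is acyclic, letting $\phi$ grow quickly along a topological order makes all tolls nonnegative.

For a routing $\hz$ we write
\[
d=\hz-z^\circ,\quad D_i=\sum_jd_i^j,\quad u_i=c_i(\hz_i)-c_i(z_i^\circ).
\]
Under \eqref{eq:toll}, type $j$ has cost $u_i+\epsilon\theta_i^j$ on road $i$. Let $L>0$ bound the Euclidean norm $\|u\|$ over all routings.

\begin{theorem}\label{thm:general}
Consider any network, any extreme routing $z^\circ$, and any $\epsilon>0$. Add to \eqref{eq:toll} the anonymous toll $\sigma(Z_i-Z_i^\circ)$, where
\[
\sigma(x)=\max\{-2L,\min\{2L,Mx\}\}.
\]
For all sufficiently large $M$, these tolls enforce $z^\circ$.
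\end{theorem}

The added term holds the number of vehicles on each road near its target, and the small differentiation decides which vehicles they are. The added term vanishes at equilibrium and is bounded independently of $\epsilon$.

\begin{proof}
The cone generated by $\cZ-z^\circ$ is polyhedral, hence closed, and $\langle\theta,d\rangle\ge0$ on it. If a vector $d$ in this cone has $\langle\theta,d\rangle=0$ and $D=0$, it is parallel to $F$ with zero totals, so $d=0$. Thus $\langle\theta,d\rangle+\|D\|$ has a positive lower bound on the unit vectors of the cone. Since the latencies are Lipschitz, there is $H$ such that all routings satisfy
\begin{equation}\label{eq:error}
\|u\|\le H\big(\langle\theta,d\rangle+\|D\|\big).
\end{equation}

Take $M>\max\{H,HL/\epsilon\}$ and let $\hz$ be an equilibrium. Summing \eqref{eq:vi} over the types with $y=z^{\circ j}$ gives
\[
\epsilon\langle\theta,d\rangle+\sum_i\big(u_i+\sigma(D_i)\big)D_i\le0 .
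\]
A road with $|D_i|\ge2L/M$ contributes at least $2L^2/M$ to the sum. Any other road contributes $u_iD_i+MD_i^2\ge-u_i^2/(4M)$, and these contributions total at least $-L^2/(4M)$. Hence there is no road of the first kind, and
\[
\epsilon\langle\theta,d\rangle+M\|D\|^2\le\|u\|\,\|D\| .
\]
In particular $\|D\|\le L/M$. By \eqref{eq:error}, the right side is at most $(HL/M)\langle\theta,d\rangle+H\|D\|^2$. The choice of $M$ forces $\langle\theta,d\rangle=0$ and $D=0$, so $d=0$.
\end{proof}

The term $\sigma$ acts as a standard quadratic penalty, and \eqref{eq:error} is an error bound of Hoffman's kind \cite{hoffman}. Lemma~\ref{lem:extreme} now gives the following.

\begin{corollary}\label{cor:opt}
Suppose that the latencies are affine or concave, or that some fixed tolls are optimal. Then for every $\epsilon>0$, an optimal routing is enforced by $\epsilon$-differentiated count-responsive tolls. On acyclic networks these tolls can be nonnegative.
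\end{corollary}

This covers every instance of \cite[Theorem~1]{lp} and of the theorem of \cite{mh} quoted above.

\begin{remark}
Directed cycles can make subsidies unavoidable. Take a triangle with roads in both directions. Each node sends one unit of type~1 to its clockwise neighbor and one unit of type~2 to its other neighbor. Clockwise roads have latency $5z_i^1+z_i^2$, and the others $z_i^1+5z_i^2$. If $s_i\le Z_i$ is the flow whose entire route is road $i$, then
\[
C=\sum_iZ_i(Z_i+4s_i)\ge\sum_i(Z_i+s_i)^2+\sum_is_i^2 .
\]
Since $\sum_i(Z_i+s_i)=12$, the unique optimum has $s=0$, cost $24$, and latency $2$ on every road. Adding its six equilibrium conditions shows that nonnegative tolls must differ by at least $2$ on some road.
\end{remark}

\section{FIXED INFINITESIMALLY DIFFERENTIATED TOLLS}
We now ask when the responsive term can be dropped.

\begin{assumption}\label{as}
The network has no directed cycle, and each latency is strictly increasing in the flow of each type.
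\end{assumption}

Blocks, cycles, and minors below refer to the underlying undirected multigraph. A \emph{block} is a maximal connected subgraph that has no cut vertex of its own.

\subsection{Arbitrary Types and Demands}
\begin{definition}
A \emph{bundle} consists of two nodes, its \emph{hubs}, joined by one or more internally disjoint paths, its \emph{branches}.
\end{definition}

Parallel networks, rings, and the Braess network are bundles. The roads of a branch need not point the same way, and sources and destinations may lie anywhere.

\begin{theorem}\label{thm:bundle}
Let Assumption~\ref{as} hold and let every block be a bundle. For every extreme routing $z^\circ$ and every $\epsilon>0$, the fixed tolls \eqref{eq:toll} enforce $z^\circ$.
\end{theorem}

\begin{proof}
Let $\hz$ be an equilibrium. We split $d$ into exchanges between branches, and then show that $d\ne0$ contradicts extremality.

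Call $\chi\in\R^n$ \emph{admissible} for type $j$ if $z^{\circ j}+t\chi$ and $\hz^j-t\chi$ lie in $\cZ^j$ for all small $t>0$. Such vectors form a convex cone. By \eqref{eq:vi} and the choice of $\theta$, they satisfy
\begin{equation}\label{eq:adm}
\langle u,\chi\rangle\le-\epsilon\langle\theta^j,\chi\rangle\le0 .
\end{equation}
If $\langle u,\chi\rangle=0$, then $\langle\theta^j,\chi\rangle=0$, so moving type $j$ along $\chi$ is a direction parallel to $F$.

We claim that $d^j$ is a nonnegative combination of admissible signed incidence vectors of cycles. Let $f^\circ$ and $\hat f$ be path flows for the two routings. Commodity $r$ contributes
\[
\sum_{P,Q}\frac{f^{\circ r}_P\hat f^r_Q}{q_r}(\mathbf 1_Q-\mathbf 1_P)
\]
to $d^{j_r}$, where $\mathbf 1_P$ is the incidence vector of path $P$. By acyclicity, $P$ and $Q$ visit their common nodes in the same order. Between consecutive common nodes they either coincide or form a cycle. For the signed vector $\chi$ of such a cycle, $\mathbf 1_P+\chi$ and $\mathbf 1_Q-\chi$ are both paths of commodity $r$. So $\chi$ is admissible whenever $f^{\circ r}_P\hat f^r_Q>0$, which proves the claim.

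Fix a block. Let $\xi_b$ be the signed incidence vector of branch $b$, traversed from the first hub to the second. Every cycle in the block has the form $\xi_b-\xi_{b'}$, so on this block $d^j=\sum_b\delta_b^j\xi_b$. Regard a term $\xi_b-\xi_{b'}$ of the decomposition as flow from $b'$ to $b$ in an auxiliary graph on the branches. Then $\delta_b^j$ is the net inflow of $b$. Decomposing this flow into paths and cycles, and summing along a path, gives:
\begin{itemize}
\item[(E)] If $\delta_b^j>0$, there is $b'$ with $\delta_{b'}^j<0$ such that $\xi_b-\xi_{b'}$ is admissible for $j$. Likewise, for every $b'$ with $\delta_{b'}^j<0$ there is such a $b$.
\end{itemize}

Put $U_b=\langle u,\xi_b\rangle$, and let $I$ be the set of branches with $\delta_b=(\delta_b^j)_j\ne0$. If $b\in I$ and $\delta_b\ge0$, the latency has risen on the forward roads of $b$ and fallen on its backward roads, so $U_b>0$. Similarly, $\delta_b\le0$ gives $U_b<0$.

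Suppose that $I\neq\emptyset$ and $\max_{b\in I}U_b\ge0$. Let $S$ be the set of maximizers. Each $b\in S$ has a type $j$ with $\delta_b^j>0$. Take $b'\in I$ from (E). By \eqref{eq:adm}, $U_b\le U_{b'}$. Hence $b'\in S$, and moving type $j$ along $\xi_b-\xi_{b'}$ is parallel to $F$.

Iterating $b\mapsto b'$ produces a cyclic sequence of distinct branches $b_1,\dots,b_k$ with types $j_1,\dots,j_k$. The sum of the $k$ moves is parallel to $F$ and has zero totals. It is nonzero, because $\delta_{b_l}^{j_l}>0>\delta_{b_l}^{j_{l-1}}$ shows that the two moves touching $b_l$ involve different types. This contradicts extremality.

If instead $U_b<0$ throughout $I$, let $S$ be the set of minimizers. Each $b'\in S$ has a type with $\delta_{b'}^j<0$. Now (E) and \eqref{eq:adm} lead to a branch $b\in S$, and iteration gives the same contradiction. So $I=\emptyset$ in every block, and $d=0$.
\end{proof}

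\subsection{Two Vehicle Types}
Suppose that all commodities of a given type share a source. The sources of different types may differ, and destinations are unrestricted. In an acyclic network, $\cZ^j$ is then the set of nonnegative vectors satisfying flow conservation. We may therefore take
\begin{equation}\label{eq:theta}
\theta_i^j=\begin{cases}0&\text{if }z_i^{\circ j}>0,\\1&\text{otherwise.}\end{cases}
\end{equation}

\begin{theorem}\label{thm:two}
Let Assumption~\ref{as} hold. Suppose that there are two types, each with one source, and that the network has no $K_4$ minor. For every extreme routing $z^\circ$ and every $\epsilon>0$, the fixed tolls given by \eqref{eq:toll} and \eqref{eq:theta} enforce $z^\circ$.
\end{theorem}

The proof uses a sign condition that survives series and parallel composition.

\begin{definition}
A pair $(d,p)\in\R^2\times\R^2$ is \emph{aligned} if both of the following hold.
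\begin{itemize}
\item[(A1)] If $d^1d^2\ge0$, then $d^jp^j>0$ for each $j$ with $d^j\ne0$.
\item[(A2)] If $d^1d^2<0$, then $d^1(p^1-p^2)>0$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:aligned}
Let $d^1,d^2$ be circulations in a network without a $K_4$ minor, and let $p_i^j=\pi^j(\mathrm{head}(i))-\pi^j(\mathrm{tail}(i))$ for node functions $\pi^1,\pi^2$. If $(d_i,p_i)$ is aligned on every road, then $d=0$.
\end{lemma}

The lemma is proved in the appendix.

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Let $\hz$ be an equilibrium. By \eqref{eq:vi}, $\hz^j$ is a minimum cost flow. Duality gives node potentials $\pi^j$ with $p_i^j\le u_i+\epsilon\theta_i^j$, and with equality where $\hz_i^j>0$. Since $d_i^j<0$ implies $\theta_i^j=0$,
\begin{align*}
d_i^j>0&\implies p_i^j=u_i+\epsilon\theta_i^j,\\
d_i^j<0&\implies p_i^j\le u_i .
\end{align*}
If $d_i\ne0$ has no entries of opposite signs, $u_i$ has the sign of its nonzero entries. This gives (A1).

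If $d_i^1>0>d_i^2$, then $p_i^1-p_i^2\ge\epsilon\theta_i^1$, and the reverse case is symmetric. So (A2) holds, except that the inequality may be weak on \emph{shared} roads, those carrying both types in $z^\circ$.

The shared roads form a forest. Otherwise the two types could be pushed in opposite directions around a cycle, either way, without changing any total. Hence some node function has difference $d_i^1$ across each shared road $i$. Add a small positive multiple of it to $\pi^1$. This makes the weak inequalities strict and preserves the strict ones. Lemma~\ref{lem:aligned} now gives $d=0$.
\end{proof}

\begin{remark}
Under the hypotheses of Theorem~\ref{thm:bundle} or~\ref{thm:two}, Corollary~\ref{cor:opt} holds with fixed nonnegative tolls. On parallel roads with affine latencies this recovers \cite[Theorem~5]{lp}, without its prohibitive toll on unused roads.
\end{remark}

\subsection{Limits of Fixed Tolls}
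Let $G$ be a loopless undirected multigraph. An \emph{instance on $G$} has affine latencies, satisfies Assumption~\ref{as}, and has a network obtained by orienting a subgraph of a subdivision of $G$. Subdividing lets trips begin or end partway along a road. Call an instance \emph{nearly anonymous} if it has optimal $\epsilon$-differentiated fixed tolls for every $\epsilon>0$.

\begin{theorem}\label{thm:char}
Let $m\ge2$, and consider instances with at most $m$ types.
\begin{enumerate}
\item All instances on $G$ are nearly anonymous if and only if every block of $G$ is a bundle.
\item Among instances with one source per type, the same criterion holds if $m\ge3$. If $m=2$, all such instances are nearly anonymous if and only if $G$ has no $K_4$ minor.
\end{enumerate}
\end{theorem}

Necessity rests on two examples. In each, one commodity leaves its optimal route, and the response of the others makes its new route attractive. We name roads and paths by their nodes. Superscripts on $z$ still denote types.

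\begin{example}\label{ex:one}
The roads are $12,13,23,24,34,35,45$. Their latencies are zero except for
\[
c_{23}=z_{23}^1,\quad c_{24}=z_{24}^2,\quad c_{34}=Z_{34}+1,\quad c_{45}=4 .
\]
Type~1 sends four units from $2$ to $5$, one from $1$ to $4$, and one from $1$ to $3$. Type~2 sends four units from $2$ to $4$.

Let the paths $235$, $234$, $134$, $123$ carry $2+\alpha$, $2+\beta$, $\gamma$, $\nu$, and let $\lambda$ be the combined flow on $1234$ and $2345$. Expanding the social cost gives
\begin{align*}
C={}&32+(\alpha+\beta+\lambda+\nu)^2+(\beta+\gamma+\lambda)^2\\
&+(3+\beta)\gamma+(6-\beta)\nu+9\lambda .
\end{align*}
Since $|\beta|\le2$, the unique optimal path flow $f^*$ has all five variables zero. Let $f'$ be the flow with $\alpha=\gamma=1$, $\beta=-1$, $\lambda=\nu=0$. Its cost is $34$.

We also allow road $35$ to start from a new node $3'$ inside road $34$ or inside road $23$, with zero latency between $3$ and $3'$. We further allow the commodity from $2$ to $5$ to be a third type with the coefficients of type~1. These variants have the same route choices and social cost.
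\end{example}

\begin{example}\label{ex:two}
The network is an orientation of $K_4$, with
\begin{align*}
c_{12}&=z_{12}^2,&c_{13}&=100z_{13}^2,&c_{14}&=z_{14}^1+8,\\
c_{23}&=Z_{23},&c_{24}&=12,&c_{34}&=100z_{34}^1 .
\end{align*}
All trips start at node $1$. Each type sends four units to node $4$, and type~1 also sends one unit to node $3$.

Write $z_{14}^1=2-\alpha$, $z_{12}^2=2+\beta$, $z_{23}^1=\gamma$, $z_{34}^1=\lambda$, $z_{13}^2=\nu$, and $z_{24}^2=\rho$. Conservation determines the other flows. With $E=\beta+\gamma-\rho$,
\begin{align*}
C={}&76+(\alpha+\beta)^2+E^2+(6+\beta)\gamma+8\rho\\
&+(100Z_{13}-10+\alpha)\nu+(100Z_{34}-14-\beta)\lambda .
\end{align*}
We have $|\alpha|,|\beta|\le2$, $Z_{13}\ge\nu$, and $Z_{34}\ge\lambda$. The second line is therefore at least $100\nu^2-12\nu+100\lambda^2-16\lambda\ge-1$. So $C>76$ whenever $E^2+4\gamma>1$.

Otherwise $Z_{13}\ge1-\gamma\ge3/4$ and $Z_{34}\ge2+E-\gamma\ge3/4$, so $\gamma,\rho,\nu,\lambda$ all have positive coefficients. The unique optimal path flow $f^*$ thus has all six variables zero. Let $f'$ be the flow with $\alpha=\gamma=1$, $\beta=-1$, and the other variables zero. Its cost is $81$.
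\end{example}

\begin{proposition}\label{prop:gap}
Take either example or any variant. Subdivide it arbitrarily, placing each road's latency on one of its pieces. There is $\delta>0$ such that, after any $\eta\in[0,\delta]$ is added to all coefficients $a_i^j$, every $\delta$-differentiated fixed toll has an equilibrium whose cost exceeds the optimum by more than $\delta$.
\end{proposition}

\begin{proof}
If not, then for each $k$ there are $\eta_k\le1/k$ and $(1/k)$-differentiated tolls whose equilibria are all within $1/k$ of optimal. Choose equilibrium path flows $f_k$. The social costs converge uniformly and $f^*$ is unique, so $f_k\to f^*$. We construct equilibria $f_k'\to f'$, which is a contradiction. Write $c(P)$ for the latency of a path. Note that the cost difference of two paths varies between types by at most $n/k$.

\emph{Example~\ref{ex:one}.} Starting from $f_k$, put the two commodities with source $1$ entirely on $134$ and $13$. Then move $\alpha$ units from $245$ to $235$, and $\beta$ units from $24$ to $234$. Choose these amounts so that $c(235)-c(245)$ and $c(234)-c(24)$ return to their values at $f_k$. This is a linear system converging to the nonsingular system
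\begin{equation}\label{eq:system}
\alpha+\beta=0,\qquad\alpha+2\beta+1=0 .
\end{equation}
So $(\alpha,\beta)\to(1,-1)$, and the resulting flow $f_k'$ tends to $f'$. The four paths involved carry positive flow in both $f^*$ and $f'$. For large $k$, therefore, $f_k'$ is feasible and the commodities with source $2$ use no new path. All cost differences between their paths are unchanged, so they remain in equilibrium.

At $f_k$, type~1 uses the path $13$ and type~2 uses $234$. Hence, for type~1, $13$ costs no more than $123$, and $234$ costs at most $n/k$ more than $24$. Passing to $f_k'$ raises $c(123)-c(13)$ by $1+o(1)$. For large $k$, the paths $13$ and $134$ are then strictly cheapest for their commodities.

\emph{Example~\ref{ex:two}.} Put the commodity bound for node $3$ entirely on $123$, and move any flow on $134$ to $14$. Then move $\alpha$ units of type~1 from $14$ to $124$, and $\beta$ units of type~2 from $14$ to $1234$, so as to restore $c(124)-c(14)$ and $c(1234)-c(14)$. The equations again converge to \eqref{eq:system}. As before, $f_k'$ is feasible for large $k$ and tends to $f'$.

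The change raises $c(13)-c(123)$ by $1+o(1)$. The commodities bound for node $4$ use no new path, and their only change in relative costs is that the now empty path $134$ is more expensive. They remain in equilibrium. At $f_k$, type~2 uses $1234$ although $134$ is available, so for type~1 the path $123$ costs at most $n/k$ more than $13$. At $f_k'$ it is strictly cheaper for large $k$.
\end{proof}

We need one fact about graphs, proved in the appendix.

\begin{lemma}\label{lem:ear}
If some block of $G$ is not a bundle, then a subdivision of $G$ contains a subdivision of one of the three graphs of Example~\ref{ex:one}.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
Both graph classes are closed under subdivision and under taking subgraphs. Sufficiency follows from Lemma~\ref{lem:extreme} and Theorems~\ref{thm:bundle} and~\ref{thm:two}.

For necessity, apply Proposition~\ref{prop:gap} with $\eta=\delta$, so that Assumption~\ref{as} holds. If some block is not a bundle, Lemma~\ref{lem:ear} places Example~\ref{ex:one} on $G$. That example has two types, and its three-type variant has one source per type. If $G$ has a $K_4$ minor, it contains a subdivision of $K_4$, since $K_4$ has maximum degree three \cite{diestel}. Example~\ref{ex:two} then applies.
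\end{proof}

In particular, the responsive term in Theorem~\ref{thm:general} cannot be omitted on general networks.

\section{TOLLS FOR HETEROGENEOUS VALUES OF TIME}
We return to arbitrary networks and to fixed tolls with unrestricted differences between types. Give commodity $r$ a value of time $v_r>0$, so that its cost on road $i$ is $c_i(z_i)+\tau_i^{j_r}/v_r$. Several commodities may share a type, source, and destination. The designer knows the demand at each value of time, but charges by vehicle type alone.

\begin{theorem}\label{thm:vot}
Let the latencies be affine, or concave and differentiable. On any network and for any values of time, there are nonnegative fixed tolls $\tau_i^j$ under which every equilibrium is optimal.
\end{theorem}

\begin{proof}
Let $z^*$ be optimal, and put $e_i^j=Z_i^*\,\partial c_i(z_i^*)/\partial z_i^j\ge0$. A subscript $P$ will denote summation over the roads of a path. Over path flows $f$ meeting all demands, solve the feasible and bounded linear program
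\[
\max\ \sum_{r,P}v_r\,e_P^{j_r}f_P^r\quad\text{subject to}\quad z(f)\le z^* .
\]
Let $\bar f$ be a solution, with routing $\bar z$. Let $\tau_i^j\ge0$ be optimal multipliers of the displayed constraints. By duality, in $\bar f$ each commodity $r$ uses only paths minimizing $\tau_P^{j_r}/v_r-e_P^{j_r}$. Any equilibrium $\hat f$ under these tolls therefore satisfies
\begin{align*}
\sum_{r,P}(\hat f_P^r-\bar f_P^r)\big(\tau_P^{j_r}/v_r-e_P^{j_r}\big)&\ge0,\\
\sum_{r,P}(\hat f_P^r-\bar f_P^r)\big(c_P(\hz)+\tau_P^{j_r}/v_r\big)&\le0 .
\end{align*}
Subtracting eliminates the tolls and the values of time:
\begin{align*}
C(\hz)&\le\sum_i\bar Z_i\,c_i(\hz_i)-\langle e,\hz-\bar z\rangle\\
&\le\sum_iZ_i^*c_i(\hz_i)-\langle e,\hz-z^*\rangle\le C(z^*).
\end{align*}
The second inequality uses $\bar z\le z^*$ and $c,e\ge0$. The third is concavity.
\end{proof}

\begin{remark}
If every $v_r=1$, then $\tau=e$ is a valid multiplier, and we recover \cite[Theorem~1]{lp}, whose argument is the model for the last display. The programs of \cite{yh,fjm,kk} minimize weighted latency, while ours maximizes weighted externality. The change matters. In \cite[Example~1]{lp}, zero tolls are valid multipliers for the latency objective, yet they leave an inefficient equilibrium.
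\end{remark}

\section{CONCLUSION AND FUTURE WORK}
Optimal routing under mixed autonomy needs only an infinitesimal difference between the tolls of different types, once tolls may respond to vehicle counts. We identified the topologies on which fixed tolls achieve the same, and showed that differentiation by value of time is unnecessary.

Several questions remain. Our counterexamples use more than one source-destination pair, and we have not classified networks in which all vehicles share a single pair. Our slope $M$ grows like $1/\epsilon$, and the best tradeoff between responsiveness and differentiation is open. Finally, as in \cite{lp}, our optimal tolls require an optimal routing to be computed first.

\section{APPENDIX}
\subsection{Proof of Lemma~\ref{lem:extreme}}
Fix the totals of an optimal routing. With concave latencies, $C$ is concave on the polytope of routings having these totals, so it attains its minimum at a vertex.

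For the second statement, call a face $F$ of $\cZ$ \emph{bad} if some nonzero direction $w_F$ parallel to it has zero totals. There are finitely many faces, so the fixed tolls with $\langle\tau,w_F\rangle\ne0$ for every bad face are dense. Let $\hz$ be an equilibrium of such a toll. By \eqref{eq:vi}, the linear function with coefficients $c_i(\hz_i)+\tau_i^j$ is constant on $F(\hz)$. Its latency part vanishes on directions with zero totals, so $F(\hz)$ cannot be bad.

Approximate an arbitrary fixed toll by such tolls. Along a subsequence, their equilibria converge and lie in one face that is not bad. The limit satisfies \eqref{eq:vi} and lies in the same face, so it is an extreme equilibrium. \hfill\qed

\subsection{Proof of Lemma~\ref{lem:aligned}}
Alignment is preserved by negating both vectors, so roads may be reversed freely. It is also preserved by exchanging the types. For fixed $d$, the vectors $p$ aligned with it are closed under addition, because the conditions are homogeneous linear inequalities in $p$.

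For fixed $p$, the \emph{nonzero} vectors $d$ aligned with it are also closed under addition. By the two symmetries, it is enough to check this for $p^1\ge|p^2|$:
\[
\begin{array}{l|l}
p&\text{nonzero aligned }d\\\hline
p=0&\text{none}\\
p^1=p^2>0&d^1,d^2\ge0,\ d\ne0\\
p^1>p^2>0&d^1>0,\text{ or }d^1=0<d^2\\
p^1>p^2=0&d^1>0\ge d^2\\
p^1>0>p^2&d^1\ge0\ge d^2,\ d\ne0
\end{array}
\]

We induct on the number of roads, ignoring isolated nodes. A simple graph of minimum degree at least three has a $K_4$ minor \cite{dirac}, so one of the following cases applies.
\begin{enumerate}
\item There is a loop. It has $p_i=0$, hence $d_i=0$. Delete it.
\item A node has degree one. Its road has $d_i=0$ by conservation. Delete it.
\item Two roads are parallel. Oriented alike, they have the same $p_i$. Merge them, adding their vectors $d_i$.
\item A node has degree two. Oriented consecutively, its roads have the same $d_i$. Merge them, adding their vectors $p_i$.
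\end{enumerate}
Each operation gives a smaller network satisfying the hypotheses, so its circulations vanish. In the third case, a zero sum forces both summands to vanish, by the closure property above. Hence $d=0$ on the original network. \hfill\qed

\subsection{Proof of Lemma~\ref{lem:ear}}
We use the standard fact that if a proper subgraph of a 2-connected graph has at least two nodes, then it has an \emph{ear}: a path of new edges that meets it exactly in two distinct ends \cite{diestel}.

A block that is not a bundle is 2-connected and is not a cycle. A cycle together with an ear is a bundle with three branches. Choose a maximal bundle in the block with at least three branches, and take an ear of it. By maximality, one end of the ear is interior to a branch. The other end is a hub, an interior node of the same branch, or an interior node of another branch. Keep the ear and three branches, including those containing its ends.

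The graph of Example~\ref{ex:one} is the bundle with hubs $2,3$ and branches $213$, $23$, $243$, together with the ear $453$. Its two variants move the end of this ear from the hub $3$ into the branch $243$ and into the branch $23$. Up to subdivision, these are the three cases above. \hfill\qed

\end{document}
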